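\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ult}[1]{\langle #1\rangle}

\begin{document}

\title{Controllability, Symmetry and Consensus in Switched Networks of Driftless Systems with an Application to Wheeled Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus is studied for identical driftless agents whose state consists of a pose in a connected matrix Lie group and, possibly, a Euclidean vector of shape variables. The dynamics are invariant under the group. Agents share a clock and measure only shapes and relative poses, over a uniformly jointly connected network with no dwell time. Under the Lie algebra rank condition, it is proved that a smooth, memoryless, time-periodic controller achieving uniform global consensus on undirected networks with given bounds exists if and only if the group is contractible. Convergence is exponential on bounded sets of initial states. If, in addition, there is at least one shape variable or the Lie algebra has a nilpotent ideal of codimension one, the network may be directed, and the controller depends on it only through the length of the connectivity window. This case includes chained systems and, with real-valued headings, unicycles towing any number of trailers.
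\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{wo} classical theorems describe what feedback can achieve for systems without drift. The first concerns a single system. Although Brockett's condition \cite{Bro} usually excludes smooth time-invariant stabilizers, Coron \cite{Cor92} proved that every driftless system on a Euclidean space that satisfies the Lie algebra rank condition is globally stabilized by a smooth time-periodic feedback. The second concerns networks of the simplest driftless systems. Single integrators reach consensus from relative measurements whenever their graph is uniformly jointly connected \cite{JLM,Mor,RB}. This paper asks how far the two theorems can be combined.

For nonholonomic agents, consensus has mostly been obtained one model at a time. Unicycles on a fixed directed graph were treated in \cite{LFM}, a discontinuous controller was given in \cite{DK}, and smooth rendezvous of positions on a fixed graph was achieved in \cite{RMS}. Further designs for chained forms and wheeled robots appear in \cite{DF,CJY}. There is also a geometric theory for agents on Lie groups. The framework of \cite{SBS} admits underactuated agents, but its goal is to keep relative poses constant, and it relies on exchanging auxiliary variables. Fully actuated agents on a fixed graph were synchronized locally on all matrix groups in \cite{MN1}, and globally on exponential groups in \cite{MN2}. Recent results for jointly connected networks, such as \cite{CLH,ZWW}, concern linear agents or first- and second-order agents.

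The closest work is that of Lee, Tan, Su and Mareels \cite{LTSM}. With an invariance principle for switched time-varying systems, they proved uniform global consensus of unicycles on undirected networks. Their generalized uniformly jointly connected (GUJC) condition counts only accumulated activation times, so it needs no dwell time. Their robots alternate between a common turn and a pause as long as the connectivity window. The proof solves the limiting unicycle equations in closed form, and a wider design framework was left for future work. We know of no earlier consensus theorem for general controllable driftless agents on such networks.

Three obstacles stand in the way of such a theorem. First, motion along Lie brackets is usually produced by fast oscillations. Without a dwell time, a link may be open only during a selected part of each oscillation, and a memoryless agent cannot keep a measurement for later use. Second, pauses avoid this resonance, but the graphs seen in different pauses are unrelated. The directions of motion available in different pauses therefore cannot be combined linearly. Third, these directions need not respect the normal subgroups of the symmetry group. Correcting one coordinate then disturbs the others, and a small drift of the common pose can multiply a large disagreement.

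The following results are proved for agents on $G\times\R^l$, where $G$ is a connected matrix Lie group of symmetries and the rank condition holds.
\begin{enumerate}
\item On undirected GUJC networks with given size and bounds, a smooth memoryless periodic controller achieving uniform global consensus exists if and only if $G$ is contractible (Theorem~\ref{th-main}). The number of inputs and the degree of nonholonomy are arbitrary.

\item Suppose that $G$ is contractible, and that $l\ge1$ or its Lie algebra has a nilpotent ideal of codimension one. Then one controller serves all directed GUJC networks with a given window, whatever their size and weights (Theorem~\ref{th-dir}). Such agents can reach consensus, in the uniform sense used here, on exactly the same networks as single integrators (Corollary~\ref{cor-net}).

\item The unicycle problem of \cite{LTSM} is solved on directed networks by an explicit controller. The same conclusion is obtained for chained systems and for robots with trailers.
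\end{enumerate}

Several ingredients come from earlier work. The long pauses are taken from \cite{LTSM}, and the use of a common periodic motion is Coron's return method \cite{Cor92}. The proof for general groups uses nested saturations and asymptotic gains in the manner of Teel \cite{Teel}. Lemma~\ref{lem-diff} is an equivariant variant of a theorem of Agrachev and Caponigro \cite{AC}. It lets a shape variable take the place of controller memory, an idea related to \cite{Cor94}. The necessity of contractibility is a standard topological obstruction, as in \cite{BB}. The new part is sufficiency.

Section~\ref{sec-pre} formulates the problem. Section~\ref{sec-main} states the main results, and Section~\ref{sec-design} constructs the controllers. Section~\ref{sec-app} treats wheeled robots, and Section~\ref{sec-con} concludes. The remaining proofs are in the Appendix.

\medskip
\textbf{Notations}
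\begin{enumerate}
\item $G$ is a connected Lie group of dimension $n\ge1$, with identity $I$ and Lie algebra $\fg$. It is a \emph{matrix group} if it has a faithful finite-dimensional representation. Matrix notation is used throughout, so $\Ad_gX=gXg^{-1}$.
\item An inner product on $\fg$ is fixed, and $d$ is the associated left-invariant distance on $G$. Its closed balls are compact. On $G\times\R^l$, $d((g,s),(g',s'))=d(g,g')+\|s-s'\|$.
\item For $h_1,\dots,h_N\in G$, $\Delta=\max_{i,j}d(h_i,h_j)$. For $z\in\R^N$, $\osc z=\max_iz_i-\min_iz_i$.
\item Smooth means $C^\infty$, and $e^W$ is the time-one flow of a vector field $W$. Solutions are understood in the Carath\'eodory sense.
\item In proofs, the positive constants $C$ and $\gamma$ may change from line to line.
\end{enumerate}

\section{Preliminaries}\label{sec-pre}

\subsection{Driftless Agents with Symmetry}

Consider $N\ge2$ agents with states $x_i=(g_i,s_i)$ in $M=G\times\R^l$, $l\ge0$, and inputs $u_i\in\R^m$:
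\begin{equation}\label{eq-agent}
\dot g_i=g_i\sum_{\mu=1}^mu_{i\mu}\xi_\mu(s_i),\qquad
\dot s_i=\sum_{\mu=1}^mu_{i\mu}b_\mu(s_i).
\end{equation}
Here $\xi_\mu:\R^l\to\fg$ and $b_\mu:\R^l\to\R^l$ are smooth. This is the usual model of kinematic locomotion \cite{KM}, in which $g_i$ is the \emph{pose} and $s_i$ is the \emph{shape}, for instance a vector of joint angles. The vector fields $f_\mu(g,s)=(g\xi_\mu(s),b_\mu(s))$ are invariant under the action $c(g,s)=(cg,s)$ of $c\in G$.

\begin{Assumption}\label{as-rank}
The fields $f_1,\dots,f_m$ and their iterated Lie brackets span the tangent space at every point of $M$.
\end{Assumption}

The following facts about a simply connected solvable group will be used \cite[Secs.~3.7 and 3.18]{Var}. It is diffeomorphic to $\R^n$. Its connected Lie subgroups are closed and simply connected, and its quotients by connected normal subgroups are simply connected and solvable. Finally, $[\fg,\fg]$ acts on $\fg$ by nilpotent maps and is a nilpotent Lie algebra. The next lemma is also standard.

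\begin{Lemma}\label{lem-contr}
A connected matrix group is contractible if and only if it is simply connected and solvable.
\end{Lemma}

\subsection{Switching Networks}

A \emph{network} is a family $a=(a_{ij})$ of bounded measurable functions $a_{ij}:[0,\infty)\to[0,\infty)$ with $a_{ii}=0$. Agent $i$ senses agent $j$ at time $t$ when $a_{ij}(t)>0$. A \emph{root} of a directed graph is a node from which every node can be reached.

\begin{Definition}\label{def-net}
For $T,\tau,\bar a>0$, the \emph{network class} $\mathcal N(N,T,\tau,\bar a)$ consists of the networks on $N$ nodes with $a_{ij}\le\bar a$ such that, for every $t\ge0$, the graph with edges
\begin{equation}\label{eq-window}
\Big\{j\to i\ \Big|\ \int_t^{t+T}a_{ij}(t')\,\mathrm dt'\ge\tau\Big\}
\end{equation}
has a root. Its members with $a_{ij}=a_{ji}$ form the \emph{undirected network class} $\mathcal N_u(N,T,\tau,\bar a)$.
\end{Definition}

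\begin{Remark}
The root may depend on $t$, and there is no dwell time. A GUJC network of \cite{LTSM} with constants $(\tau_a,T)$ and nonzero weights in $[\underline a,\bar a]$ belongs to $\mathcal N_u(N,T,\tau_a\underline a,\bar a)$. Every class is invariant under forward time shifts.
\end{Remark}

The next lemma is the single-integrator theorem of \cite{Mor}, in the uniform form needed here.

\begin{Lemma}\label{lem-int}
Let $\dot z_i=\sum_ja_{ij}(t)(z_j-z_i)+\rho_i(t)$ with $z_i\in\R$. For every network,
\[
\|z(t)\|_\infty\le\|z(0)\|_\infty+\int_0^t\|\rho(t')\|_\infty\,\mathrm dt'.
\]
For every network class there are $C,\gamma>0$ such that, for all its members,
\[
\osc z(t)\le Ce^{-\gamma t}\osc z(0)+C\!\int_0^t\! e^{-\gamma(t-t')}\|\rho(t')\|_\infty\mathrm dt'.
\]
\end{Lemma}

\subsection{Problem Statement}

A \emph{controller} is a feedback of the form
\begin{equation}\label{eq-law}
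u_i=p(t,s_i)+\sum_{j=1}^Na_{ij}(t)\,q(t,s_i,s_j,g_i^{-1}g_j),
\end{equation}
where $p$ and $q$ are smooth, have a common period in $t$, and satisfy $q(t,s,s,I)=0$. It uses no absolute pose, no identifiers and no internal state. As in \cite{LTSM}, the agents share a clock.

\begin{Definition}\label{def-ugc}
A controller achieves \emph{uniform global consensus} (UGC) on a set $\mathcal A$ of networks if a single agent with input $p$ has a periodic solution $x_*$ with the following property. For each $r>0$ there are $C,\gamma>0$ such that, whenever $a\in\mathcal A$, $t_0\ge0$ and
\[
\delta:=\max_id(x_i(t_0),x_*(t_0))\le r,
\]
the closed-loop solution is forward complete and, for some $c\in G$,
\begin{equation}\label{eq-ugc}
\max_id(x_i(t),c\,x_*(t))\le C\delta e^{-\gamma(t-t_0)},\quad t\ge t_0.
\end{equation}
\end{Definition}

Thus UGC includes bounded solutions, uniform Lyapunov stability, and convergence of the full states from all initial conditions, exponentially on bounded sets. The pose $c$ is not prescribed.

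\begin{Remark}
The residual motion $x_*$ cannot be removed when the $f_\mu$ are pointwise independent and $m<n+l$. If $x_*$ were constant, $p$ would vanish along it. In the linearized closed loop, the difference of two agents would then be constant modulo the span of the $f_\mu(x_*)$. This contradicts \eqref{eq-ugc} as $\delta\to0$.
\end{Remark}

\section{Consensus Theorems for Driftless Agents}\label{sec-main}

\subsection{Main Results}

\begin{Theorem}\label{th-main}
Consider the agents \eqref{eq-agent}, where $G$ is a connected matrix group. Under Assumption~\ref{as-rank}, the following are equivalent.
\begin{enumerate}
\item $G$ is contractible.
\item For every undirected network class, some controller achieves UGC on that class.
\item Some controller achieves UGC on at least one network.
\end{enumerate}
When $l=0$, Assumption~\ref{as-rank} is itself necessary for 3).
\end{Theorem}

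The controller in 2) may depend on all four parameters of the class. Under the following assumption it depends on $T$ alone, and the links need not be symmetric.

\begin{Assumption}\label{as-dir}
Either $l\ge1$, or $\fg$ has a nilpotent ideal of codimension one.
\end{Assumption}

The second alternative holds for every nilpotent group and for the group of the unicycle.

\begin{Theorem}\label{th-dir}
Let $G$ be simply connected and solvable, and let Assumptions~\ref{as-rank} and \ref{as-dir} hold. For every $T>0$ there is one controller that achieves UGC on $\mathcal N(N,T,\tau,\bar a)$ for all $N$, $\tau$ and $\bar a$. The constants in \eqref{eq-ugc} may depend on the class.
\end{Theorem}

\begin{Corollary}\label{cor-net}
Under the hypotheses of Theorem~\ref{th-dir}, a controller achieving UGC on a given network exists if and only if that network belongs to some network class.
\end{Corollary}

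Single integrators satisfy these hypotheses. For the agents of Theorem~\ref{th-dir}, nonholonomic constraints therefore require no additional connectivity.

\subsection{A Virtual System on the Group}

Both theorems are reduced to the \emph{virtual system}
\begin{equation}\label{eq-virt}
\dot h_i=h_i\sum_{k=1}^nY_k\sum_{j=1}^Na^k_{ij}(t)\,\kappa_k(h_i^{-1}h_j),\quad h_i\in G.
\end{equation}
Here $Y=(Y_1,\dots,Y_n)$ is a basis of $\fg$, and the functions $\kappa_k:G\to\R$ are smooth and bounded with $\kappa_k(I)=0$. Each direction $Y_k$ has its own network $a^k$. Solutions are forward complete, and their left translates are solutions.

\begin{Definition}
The pair $(Y,\kappa)$ is a \emph{consensus pair} for a class $\mathcal A$ if, for each $r>0$, there are $C,\gamma>0$ with the following property. For all $a^1,\dots,a^n\in\mathcal A$ and each solution of \eqref{eq-virt} with $\delta:=\max_id(h_i(0),I)\le r$, there is $c\in G$ such that $d(h_i(t),c)\le C\delta e^{-\gamma t}$ for all $i$ and $t\ge0$.
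\end{Definition}

Put $\fh_k=\operatorname{span}\{Y_{k+1},\dots,Y_n\}$. Call $Y$ \emph{triangular} if each $\fh_k$ is an ideal of $\fh_{k-1}$, and some $\fh_\nu$ is nilpotent and contains $[\fg,\fg]$. The $\fh_k$ need not be ideals of $\fg$. If $G$ is simply connected and $Y$ is triangular, then
\begin{equation}\label{eq-coord}
g=e^{y_nY_n}\cdots e^{y_1Y_1}
\end{equation}
defines global coordinates $y_k=y_k(g)$ on $G$ \cite[Sec.~3.18]{Var}.

\begin{Proposition}\label{pr-tri}
Let $G$ be simply connected and solvable, let $Y$ be triangular, and let $\kappa_k=\tanh\circ\,y_k$. Then $(Y,\kappa)$ is a consensus pair for every network class.
\end{Proposition}

The directions in which an agent can move are dictated by its dynamics. On undirected networks, any spanning set of directions is enough.

\begin{Proposition}\label{pr-any}
Let $G$ be simply connected and solvable, let $\mathcal C\subseteq\fg$ span $\fg$, and let $\mathcal A$ be an undirected network class. Then there is a consensus pair for $\mathcal A$ with $Y_1,\dots,Y_n\in\mathcal C$.
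\end{Proposition}

The proof of Proposition~\ref{pr-any} uses two technical lemmas. In the first, $\sigma(z)=z/\sqrt{1+\|z\|^2}$, and superscripts on vectors denote coordinates.

\begin{Lemma}\label{lem-sat}
Let $\mathcal A=\mathcal N_u(N,T,\tau,\bar a)$ and $n'\ge1$. There are $\varepsilon_0,K>0$ with the following property. Suppose that $z_i(t)\in\R^{n'}$ satisfy $\sum_iz_i\equiv0$ and
\begin{equation}\label{eq-sat}
\dot z_i^k=\varepsilon\sum_ja^k_{ij}(t)\,\sigma^k(z_j-z_i)+\rho_i^k(t),
\end{equation}
where $a^k\in\mathcal A$, $0<\varepsilon\le\varepsilon_0$, and $\|\rho(t)\|\le\bar\rho$ with $0<\bar\rho\le\varepsilon/K$. Then
\[
\|z(t)\|\le3K\bar\rho/\varepsilon\quad\text{for } t\ge T(1+\|z(0)\|/\bar\rho).
\]
\end{Lemma}

\begin{Lemma}\label{lem-loc}
Let $G$ be any connected Lie group, and suppose that the differentials $\ell_k=D\kappa_k(I)$ satisfy
\begin{equation}\label{eq-lin}
\ell_k(Y_k)>0,\qquad\ell_k(Y_{k'})=0\ \text{ for }k'<k.
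\end{equation}
For every network class there are $\delta_0,C,\gamma>0$ such that each solution of \eqref{eq-virt} with all $a^k$ in the class and $\Delta(0)\le\delta_0$ satisfies $\Delta(t)\le C\Delta(0)e^{-\gamma t}$.
\end{Lemma}

\section{Controller Design}\label{sec-design}

This section proves Theorem~\ref{th-dir} and the implication 1)$\Rightarrow$2) of Theorem~\ref{th-main}. In view of Lemma~\ref{lem-contr}, $G$ is simply connected and solvable, and Assumption~\ref{as-rank} holds.

Each period, of length $T_0$, contains disjoint \emph{pauses} $J_1,\dots,J_n$ of length $T+2$. Let $w_k:\R\to[0,1]$ be smooth and $T_0$-periodic, supported inside the copies of $J_k$, and equal to one on a subinterval of length $T$. Every window of length $T_0+T$ contains such a subinterval. Hence
\begin{equation}\label{eq-slot}
a\in\mathcal N(N,T,\tau,\bar a)\ \Rightarrow\ w_ka\in\mathcal N(N,T_0+T,\tau,\bar a),
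\end{equation}
and likewise for undirected classes.

\subsection{Agents without Shape Variables}\label{sec-l0}

Let $l=0$. Write $\xi(u)=\sum_\mu u_\mu\xi_\mu$, $\mathcal D=\xi(\R^m)$, and
\begin{equation}\label{eq-cone}
\mathcal C=\{\Ad_gX\mid g\in G,\ X\in\mathcal D\}.
\end{equation}
The span of $\mathcal C$ is an ideal containing $\mathcal D$, so it equals $\fg$.

Take any basis $Y_k=\Ad_{o_k}\xi(\bar u_k)$ from $\mathcal C$, and put $T_0=n(T+3)$. By the Chow--Rashevskii theorem, any two poses are joined by finitely many arcs of the fields $\pm f_\mu$. After reparametrization, they are joined in unit time by a smooth input that vanishes near both ends. There is thus a smooth $T_0$-periodic input $p(t)$ with a $T_0$-periodic trajectory $g_*$ that rests at $o_k$ during $J_k$. Define
\begin{equation}\label{eq-law0}
u_i=p(t)+\sum_kw_k(t)\bar u_k\sum_ja_{ij}(t)\kappa_k(o_kg_i^{-1}g_jo_k^{-1}).
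\end{equation}

The variables $h_i=g_ig_*^{-1}$ satisfy
\[
\dot h_i=h_i\Ad_{g_*}\xi(u_i-p),\qquad h_i^{-1}h_j=g_*g_i^{-1}g_jg_*^{-1}.
\]
They therefore solve \eqref{eq-virt} exactly, with $a^k=w_ka$. Right multiplications by $g_*(t)^{\pm1}$ are Lipschitz, uniformly in $t$. So \eqref{eq-law0} achieves UGC on a class with window $T$, with $x_*=g_*$, whenever $(Y,\kappa)$ is a consensus pair for the corresponding class with window $T_0+T$.

Since $T_0$ does not depend on the basis, Proposition~\ref{pr-any} gives 1)$\Rightarrow$2) for $l=0$. Theorem~\ref{th-dir} for $l=0$ follows from Proposition~\ref{pr-tri} and the next lemma.

\begin{Lemma}\label{lem-flag}
If $\mathcal D$ generates $\fg$ and $\fg$ has a nilpotent ideal of codimension one, then the set \eqref{eq-cone} contains a triangular basis.
\end{Lemma}

\begin{Remark}
The reduction to \eqref{eq-virt} is valid on every connected Lie group. Choosing $\kappa$ to satisfy \eqref{eq-lin}, Lemma~\ref{lem-loc} gives local exponential consensus on directed networks for every controllable agent with $l=0$. For such agents on $SO(3)$ or $SE(3)$, only global convergence fails.
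\end{Remark}

\subsection{Agents with Shape Variables}

Let $l\ge1$. An agent can now use feedback from its own shape, which is available even when all links are down.

For an open set $O\subseteq\R^l$, let $\Gamma(O)$ be the set of time-one maps of $\dot x=\sum_\mu p_\mu(t,s)f_\mu(x)$, where $p$ is smooth with compact support in $(0,1)\times O$. These maps are diffeomorphisms of $M$ that commute with $G$. They form a group, since feedbacks can be concatenated, rescaled and reversed in time. The \emph{support} of an invariant field $W(g,s)=(g\xi(s),b(s))$ means the support of $(\xi,b)$ in $\R^l$.

\begin{Lemma}\label{lem-diff}
Under Assumption~\ref{as-rank}, $e^W\in\Gamma(O)$ for every smooth invariant field $W$ with compact support in $O$.
\end{Lemma}

Since $[\fg,\fg]$ is nilpotent, $\fg$ has a triangular basis $Y$. Fix one, and take $\kappa$ from Proposition~\ref{pr-tri}. The design has four steps:
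\begin{itemize}
\item Step 1 makes one input act in any of the directions $Y_k$.
\item Step 2 contracts the shape without changing the pose.
\item Step 3 defines the controller and recovers \eqref{eq-virt}.
\item Step 4 proves the estimate \eqref{eq-ugc}.
\end{itemize}

\subsubsection*{Step 1 -- Changing the direction of an input}
Some $b_\mu(0)$ is nonzero, since otherwise all brackets would be tangent to $G\times\{0\}$. Say $b_1(0)\ne0$. For each $k$ consider the equation
\begin{equation}\label{eq-gauge}
D\phi_k(s)\,b_1(s)=\phi_k(s)\xi_1(s)-Y_k\phi_k(s)
\end{equation}
for a $G$-valued function $\phi_k$. This is an ordinary differential equation along the orbits of $b_1$. It has a smooth solution near $0$ with $\phi_k=I$ on a hyperplane through $0$ transversal to $b_1(0)$.

Multiplying $\log\phi_k$ by a cutoff function extends $\phi_k$ to $\R^l$ as the exponential of a compactly supported function. Equation \eqref{eq-gauge} still holds for all $k$ on some open ball $B$ centered at $0$. By Lemma~\ref{lem-diff},
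\[
\Phi_k(g,s)=(g\phi_k(s),s)
\]
belongs to $\Gamma(\R^l)$. If $s\in B$ and $\dot x=vf_1(x)$, then \eqref{eq-gauge} shows that $h=g\phi_k(s)^{-1}$ satisfies
\begin{equation}\label{eq-dir}
\dot h=v\,hY_k.
\end{equation}

\subsubsection*{Step 2 -- Resetting the shape}
For $j=0,1,\dots$, let $O_j=\{s\mid j-1<\|s\|<j+1\}$. Choose a smooth $\chi_j\ge0$ with compact support in $O_j$ that is positive where $j-\frac12\le\|s\|\le j+\frac12$. By Lemma~\ref{lem-diff}, the time-one flow of $(0,-\chi_j(s)s)$ belongs to $\Gamma(O_j)$.

The sets $O_j$ with even $j$ are bounded, disjoint and locally finite. The corresponding feedbacks can therefore be added to give one smooth feedback with a complete flow. The same holds for odd $j$. Running the two sums in succession produces a \emph{reset} $(g,s)\mapsto(g,\psi(s))$. The ratio $\|\psi(s)\|/\|s\|$ extends continuously to $s=0$ and is everywhere less than one. So each bounded set has a constant $\vartheta<1$ with
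\begin{equation}\label{eq-reset}
\|\psi(s)\|\le\vartheta\|s\|.
\end{equation}

\subsubsection*{Step 3 -- The controller}
Put $T_0=n(T+4)+2$. For $k=1,\dots,n$ in turn, let $p(t,s)$ produce $\Phi_k$ in unit time, vanish during $J_k$, and produce $\Phi_k^{-1}$ in unit time. In the last two time units, let it produce the reset. Let $\beta:\R^l\to[0,1]$ be smooth and positive exactly on $B$. With $\mathbf e_1$ the first unit vector of $\R^m$, define
\begin{align}
u_i&=p(t,s_i)+\beta(s_i)v_i\,\mathbf e_1,\label{eq-law1}\\
v_i&=\sum_kw_k(t)\sum_ja_{ij}(t)\,\kappa_k\big(\phi_k(s_i)g_i^{-1}g_j\phi_k(s_j)^{-1}\big).\nonumber
\end{align}
This has the form \eqref{eq-law}. It does not depend on $N$, $\tau$ or $\bar a$, and $|v_i|\le N\bar a$.

Let $\Psi_t$, $0\le t\le T_0$, be the flow of one agent with input $p$, and set
\[
(h_i,\hat s_i)=\Psi_{t\bmod T_0}^{-1}(x_i(t)).
\]
During $J_k$ we have $\Psi_t=\Phi_k$, and $\Psi_{T_0}$ is the reset. Hence $h_i$ is continuous and, by \eqref{eq-dir}, solves \eqref{eq-virt} with
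\begin{equation}\label{eq-weights}
a^k_{ij}(t)=w_k(t)\beta(\hat s_i(t))a_{ij}(t).
\end{equation}
The variable $\hat s_i$ jumps to $\psi(\hat s_i)$ at multiples of $T_0$. Between these times,
\begin{equation}\label{eq-shape}
\dot{\hat s}_i=v_i\,\beta(\hat s_i)b_1(\hat s_i).
\end{equation}
In particular, all solutions are forward complete.

\subsubsection*{Step 4 -- Convergence}
Let $x_*(t)=\Psi_{t\bmod T_0}(I,0)$, which is a periodic solution because $\psi(0)=0$. The maps $\Psi_t^{\pm1}$ commute with $G$ and are Lipschitz on bounded sets, uniformly in $t$. It is therefore enough to prove \eqref{eq-ugc} for $(h_i,\hat s_i)$, with $(I,0)$ in place of $x_*$. Fix $r$ and the class.

The flow of $\beta b_1$ preserves $B$ and fixes all other points. By \eqref{eq-reset}, each $\hat s_i$ enters $B$ within a time bounded in terms of $r$, and it stays there. Every later reset puts it in a fixed compact subset of $B$. Between resets it moves along the flow of $\beta b_1$ for a time of absolute value at most $N\bar aT_0$, so it remains in another fixed compact subset of $B$. Thus there are $t_1,\beta_0>0$, depending only on $r$ and the class, such that $\beta(\hat s_i(t))\ge\beta_0$ for $t\ge t_0+t_1$.

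By \eqref{eq-slot}, the networks \eqref{eq-weights}, shifted by $t_0$, belong to $\mathcal N(N,t_1+T_0+T,\beta_0\tau,\bar a)$. Proposition~\ref{pr-tri} gives
\[
d(h_i(t),c)+|v_i(t)|\le C\delta e^{-\gamma(t-t_0)}.
\]
By \eqref{eq-reset} and \eqref{eq-shape}, $\|\hat s_i(t)\|$ obeys a bound of the same form. This proves Theorem~\ref{th-dir} for $l\ge1$, and with it 1)$\Rightarrow$2) of Theorem~\ref{th-main}. \hfill$\Box$

\section{Application to Wheeled Robots}\label{sec-app}

\subsection{Unicycles}

Consider the robots of \cite{LTSM}, with positions $z_i\in\R^2$ and headings $\theta_i\in\R$:
\[
\dot z_i=u_{i1}\mathbf n(\theta_i),\quad\dot\theta_i=u_{i2},\quad\mathbf n(\theta)=[\cos\theta,\sin\theta]^{\top}.
\]
Here $l=0$ and $G$ is the universal cover of $SE(2)$. Let $Y_1$ generate rotations, and let $Y_2,Y_3$ generate translations along the two axes. This basis is triangular, and the coordinates \eqref{eq-coord} are the heading and the position. Take $o_1=o_2=I$ and let $o_3$ be a quarter turn, so that $Y_3=\Ad_{o_3}Y_2$. Then \eqref{eq-law0} becomes
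\begin{align*}
u_{i1}&=(w_2+w_3)(t)\sum_ja_{ij}(t)\tanh\big(\mathbf n(\theta_i)^{\top}(z_j-z_i)\big),\\
u_{i2}&=p_2(t)+w_1(t)\sum_ja_{ij}(t)\tanh(\theta_j-\theta_i).
\end{align*}
The function $p_2$ consists of a smooth pulse of area $\pi/2$ just before $J_3$ and one of area $-\pi/2$ just after it. This controller achieves UGC on every directed network class with window $T$. It differs from that of \cite{LTSM} mainly in that the turns are right angles and the robots do not drive during these turns.

\begin{Remark}
As in \cite{LTSM}, heading differences are real numbers. If poses are taken in $SE(2)$ itself, which is not contractible, Theorem~\ref{th-main} shows that no controller achieves UGC.
\end{Remark}

\subsection{Chained Systems and Trailers}

The chained system \cite{MS} is $\dot z_1=u_1$, $\dot z_2=u_2$ and $\dot z_k=z_{k-1}u_1$ for $3\le k\le n$. Its fields generate an $n$-dimensional nilpotent Lie algebra of complete fields that span at every point. They are therefore left-invariant for a nilpotent group structure on $\R^n$. Theorem~\ref{th-dir} applies, with relative states taken in this group.

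For the standard model of a unicycle towing $l\ge1$ trailers on hitches of unit length, the pose is that of the tractor, with real-valued heading. The shape is the vector of hitch angles, and the rank condition holds \cite{Lau}. One may take the shape space to be $(-\pi/2,\pi/2)^l$, which is diffeomorphic to $\R^l$. Theorem~\ref{th-dir} then gives consensus of positions, headings and hitch angles on directed networks. It holds from all initial states with hitch angles in this box, and the angles never leave the box.

\section{Conclusion}\label{sec-con}

For the agents \eqref{eq-agent} with a matrix symmetry group and the rank condition, the topology of the group is the only obstruction to smooth memoryless uniform global consensus on undirected jointly connected networks with known bounds. No dwell time is needed. Under Assumption~\ref{as-dir}, the same is true on directed networks, and only the connectivity window must be known. Two cases are not settled here: directed networks when Assumption~\ref{as-dir} fails, and contractible groups that are not matrix groups, such as the universal cover of $SL(2,\R)$.

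\appendix

\section*{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{pr-tri}}

\subsubsection*{Step 1 -- Properties of the coordinates}
Write $y_{<k}=(y_1,\dots,y_{k-1})$, and let $H_k=\{y_1=\dots=y_k=0\}$ be the subgroup with Lie algebra $\fh_k$. Since $H_k$ is normal in $H_{k-1}$, the restriction of $y_k$ to $H_{k-1}$ is a homomorphism. By \eqref{eq-coord}, for $b\in H_{k-1}$ and $g\in G$,
\begin{equation}\label{eq-shift}
y_{<k}(bg)=y_{<k}(g),\qquad y_k(bg)=y_k(b)+y_k(g).
\end{equation}
Define
\begin{align*}
F_{kk'}(g)&=\tfrac{\mathrm d}{\mathrm dt}\big|_{t=0}\,y_k(ge^{tY_{k'}}),\\
R_k(g,g')&=y_k(g^{-1}g')-y_k(g')+y_k(g).
\end{align*}
By \eqref{eq-shift}, $F_{kk'}$ depends only on $y_{<k}(g)$. When $y_{<k}(g)=0$, it equals the Kronecker symbol $\delta_{kk'}$, and $R_k(g,g')=0$. For $k\le\nu$ these identities hold everywhere, because $G/H_\nu$ is abelian and $y_k$ is a homomorphism of $G$.

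Moreover, $F_{kk'}$ and $R_k$ are polynomials in the coordinates of index greater than $\nu$, with coefficients smooth in the other coordinates. To see this, write $g=b\varsigma$ and $g'=b'\varsigma'$, where $b,b'\in H_\nu$ and $\varsigma,\varsigma'$ collect the last $\nu$ factors of \eqref{eq-coord}. Then
\begin{align*}
gg'&=b(\varsigma b'\varsigma^{-1})\,\varsigma\varsigma',\\
g^{-1}g'&=(\varsigma^{-1}b^{-1}b'\varsigma)\,\varsigma^{-1}\varsigma'.
\end{align*}
The $H_\nu$-factors of $\varsigma\varsigma'$ and $\varsigma^{-1}\varsigma'$ are smooth in $(\varsigma,\varsigma')$. In exponential coordinates on the nilpotent group $H_\nu$, conjugations are linear and multiplication is polynomial. The change between those coordinates and $(y_{\nu+1},\dots,y_n)$ is polynomial in both directions \cite[Sec.~1.2]{CG}. The assertion follows.

\subsubsection*{Step 2 -- A priori bounds}
Put $v_{ik}=\sum_ja^k_{ij}\kappa_k(h_i^{-1}h_j)$, so that $|v_{ik}|\le N\bar a$. Then
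\begin{align}
\tfrac{\mathrm d}{\mathrm dt}y_k(h_i)&=\sum_{k'}F_{kk'}(h_i)v_{ik'}\label{eq-yk1}\\
&=\sum_ja^k_{ij}\tanh\big(y_k(h_j)-y_k(h_i)\big)+\rho_{ik},\label{eq-yk2}
\end{align}
where the second line defines $\rho_{ik}$. For $k\le\nu$ we have $\rho_{ik}=0$, so $\max_i|y_k(h_i)|$ does not increase. Integrating \eqref{eq-yk1} successively for $k=\nu+1,\dots,n$ gives $\|y(h_i(t))\|\le C(1+t)^C$. By Step 1 and the mean value theorem,
\begin{equation}\label{eq-rho}
|\rho_{ik}(t)|\le C(1+t)^C\|y_{<k}(h_i(t))\|.
\end{equation}
The constants depend only on the class and on a bound for the initial states.

\subsubsection*{Step 3 -- Induction}
We claim that for $k=0,\dots,n$ there is $c_k\in G$ with $d(c_k,I)\le C\delta$ such that the first $k$ coordinates of every $c_kh_i(t)$ are bounded by $C\delta e^{-\gamma t}$. Take $c_0=I$, and assume the claim for $k-1$.

The translate $(c_{k-1}h_i)$ is a solution that starts within $C\delta$ of $I$. So $z_i=y_k(c_{k-1}h_i)$ satisfies \eqref{eq-yk2}, and \eqref{eq-rho} gives $|\rho_{ik}|\le C\delta e^{-\gamma t}$ with a smaller $\gamma$. Write
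\[
\tanh(z_j-z_i)=\vartheta_{ij}(t)(z_j-z_i),\qquad 0<\vartheta_{ij}\le1.
\]
The first part of Lemma~\ref{lem-int} gives $\|z\|_\infty\le C\delta\le Cr$. Hence $\vartheta_{ij}$ has a uniform positive lower bound, and $(\vartheta_{ij}a^k_{ij})$ lies in a fixed network class.

By the second part of Lemma~\ref{lem-int}, $\osc z\le C\delta e^{-\gamma t}$, and hence $|\dot z_i|\le C\delta e^{-\gamma t}$. All $z_i$ therefore have a common limit $z_\infty$, with $|z_\infty|\le C\delta$ and $|z_i-z_\infty|\le C\delta e^{-\gamma t}$. By \eqref{eq-shift}, $c_k=e^{-z_\infty Y_k}c_{k-1}$ proves the claim for $k$. The proposition follows with $c=c_n^{-1}$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{pr-any}}

The induction requires a robust statement. Consider $\dot h_i=h_i\omega_i$ on $[0,\infty)$, with
\begin{equation}\label{eq-pert}
\omega_i=\sum_kY_k\sum_ja^k_{ij}\kappa_k(h_i^{-1}h_j)+\alpha_i(t),\quad\sum_i\alpha_i=0.
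\end{equation}
A \emph{bounded family} is a set of solutions, each with its own networks $a^k\in\mathcal A$ and measurable disturbance $\alpha$, over which $\Delta(0)$ and $\sup_t\|\alpha(t)\|$ are bounded. For a signal $\varphi$ attached to each solution, put
\[
\ult{\varphi}=\limsup_{t\to\infty}\ \sup_{\text{family}}\|\varphi(t)\|.
\]

\emph{Claim.} There are a basis $Y$ from $\mathcal C$ and smooth bounded functions $\kappa_k$ such that:
\begin{enumerate}
\item[a)] $\kappa_k(g^{-1})=-\kappa_k(g)$ for all $g$, and \eqref{eq-lin} holds;
\item[b)] for some $\alpha_*,K_*>0$, every bounded family with $\ult\alpha\le\alpha_*$ satisfies $\ult\Delta\le K_*\ult\alpha$.
\end{enumerate}

Steps 1--4 prove the claim by induction on $\dim G$, starting from the trivial group. Step 5 deduces the proposition.

\subsubsection*{Step 1 -- The coupling functions}
Let $\fa$ be a minimal nonzero ideal of $\fg$. It is abelian, since $[\fa,\fa]$ is a smaller ideal. The elements of $\fa$ that commute with $[\fg,\fg]$ form an ideal, which is nonzero by Engel's theorem. Hence
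\begin{equation}\label{eq-comm}
\big[\fa+[\fg,\fg],\,\fa\big]=0.
\end{equation}

Apply the induction hypothesis to $\bar G=G/\exp\fa$ and the image of $\mathcal C$. With $\bar n=\dim\bar G$, this gives $Y_1,\dots,Y_{\bar n}\in\mathcal C$ and functions $\kappa_1,\dots,\kappa_{\bar n}$, which we pull back to $G$. Complete these vectors to a basis from $\mathcal C$. Let $\fm$ be the span of $Y_1,\dots,Y_{\bar n}$, and let $P$ be the projection of $\fg=\fm\oplus\fa$ onto $\fa$. The vectors $PY_k$, $k>\bar n$, form a basis of $\fa$. Use it to identify $\fa$ with a Euclidean space with coordinates $z^k$, $k>\bar n$.

For a small ball $B'\subseteq\fm$ about $0$, the map $(z,\eta)\mapsto e^ze^\eta$ is a diffeomorphism from $\fa\times B'$ onto the preimage of a neighborhood of the identity of $\bar G$. Let $\chi$ be smooth, compactly supported in $B'$, and equal to one near $0$. Put $\zeta_0(e^ze^\eta)=\chi(\eta)z$, and $\zeta_0=0$ elsewhere. For a small $\varepsilon>0$, define
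\[
\zeta(g)=\tfrac12\big(\zeta_0(g)-\zeta_0(g^{-1})\big),\quad
\kappa_k=\varepsilon\,\sigma^k\circ\zeta\quad(k>\bar n).
\]
Since $D\zeta(I)=P$, property a) holds.

Let $\varrho=\|\eta\|+\|\eta'\|$ be small. The identity
\[
e^{-\eta}e^ze^{\eta'}=\exp(\Ad_{e^{-\eta}}z)\,e^{-\eta}e^{\eta'}
\]
and its counterpart for the inverse give $\zeta(e^{-\eta}e^ze^{\eta'})=z+O(\varrho(1+\|z\|))$. Because $\|D\sigma(z)\|\le(1+\|z\|^2)^{-1/2}$, it follows that
\begin{equation}\label{eq-meas}
\sigma\big(\zeta(e^{-\eta}e^ze^{\eta'})\big)=\sigma(z)+O(\varrho),
\end{equation}
uniformly in $z\in\fa$.

\subsubsection*{Step 2 -- The quotient system}
Put $\alpha_*=\varepsilon^2$, and take a bounded family with $\ult\alpha\le\alpha_*$. In Steps 2--4, all constants, including those in $O(\cdot)$, are independent of $\varepsilon$ and of the family.

Let $\alpha_i'$ be the sum of the terms with $k>\bar n$ in \eqref{eq-pert}. Then $\alpha'=O(\varepsilon)$. By a) and the symmetry of the networks, $\sum_i\alpha_i'=0$ and $\sum_i\omega_i=0$.

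The images of the $h_i$ in $\bar G$ form a bounded family whose disturbance is the image of $\alpha+\alpha'$. Let $\bar\Delta$ be their diameter. For small $\varepsilon$, the induction hypothesis gives
\begin{equation}\label{eq-gain1}
\ult{\bar\Delta}\le C\big(\ult\alpha+\ult{\alpha'}\big)\le C\varepsilon.
\end{equation}
After a time common to the family, we therefore have $\bar\Delta=O(\varepsilon)$ and $\omega_i=O(\varepsilon)$. Only such times are considered in Steps 3 and 4.

\subsubsection*{Step 3 -- A moving frame}
Let $\pi:G\to\fg/(\fa+[\fg,\fg])$ be the homomorphism whose differential is the quotient map, and let $\iota$ be a linear right inverse of that map. Since $\sum_i\omega_i=0$, the sum $\sum_i\pi(h_i)$ is constant. Translate each solution so that this sum is zero. As $\pi$ factors through $\bar G$, we get $\pi(h_i)=O(\bar\Delta)$.

Define $c(t)=h_1e^{-\iota\pi(h_1)}$ and $\omega_c=c^{-1}\dot c$. Then $\omega_c=O(\varepsilon)$ and $\pi(c)\equiv0$. Thus $\omega_c\in\fa+[\fg,\fg]$, and $\omega_c$ commutes with $\fa$ by \eqref{eq-comm}. We can write
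\[
h_i=c\,e^{z_i}e^{\eta_i},\quad z_i\in\fa,\quad\eta_i\in\fm,\quad\eta_i=O(\bar\Delta).
\]
Differentiating, and using $\Ad_{e^{-z_i}}\omega_c=\omega_c$, gives
\[
\Ad_{e^{\eta_i}}\omega_i=\omega_c+\dot z_i+\dot\eta_i+O(\|\eta_i\|\,\|\dot\eta_i\|).
\]
No term here grows with $z_i$, which may be arbitrarily large. The $\fm$-component shows that $\dot\eta_i=O(\varepsilon)$. The $\fa$-component then gives
\[
\dot z_i=P\omega_i-P\omega_c+O(\varepsilon\bar\Delta).
\]
Also,
\begin{equation}\label{eq-rel}
h_i^{-1}h_j=e^{-\eta_i}e^{z_j-z_i}e^{\eta_j}.
\end{equation}
By \eqref{eq-meas}, the centered variables $\hat z_i=z_i-\frac1N\sum_jz_j$ therefore satisfy \eqref{eq-sat} with
\begin{equation}\label{eq-err}
\|\rho\|\le C(\varepsilon\bar\Delta+\|\alpha\|).
\end{equation}

\subsubsection*{Step 4 -- A small-gain estimate}
At any fixed time, $\Delta$ is bounded over the family, because the speeds are bounded. So is $\hat z$, by \eqref{eq-rel} and because $\exp$ embeds $\fa$ as a closed subgroup.

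Let $\rho_*=C(\varepsilon\ult{\bar\Delta}+\ult\alpha)$, with the constant of \eqref{eq-err}. By \eqref{eq-gain1}, $\rho_*=O(\varepsilon^2)$, so $\rho_*<\varepsilon/K$ for small $\varepsilon$. Apply Lemma~\ref{lem-sat} with $\bar\rho$ slightly larger than $\rho_*$, starting at a sufficiently late common time. Letting $\bar\rho$ decrease to $\rho_*$ gives
\begin{equation}\label{eq-gain2}
\ult{\hat z}\le C\big(\ult{\bar\Delta}+\ult\alpha/\varepsilon\big).
\end{equation}
By \eqref{eq-meas}, $\|\alpha'\|\le C\varepsilon(\|\hat z\|+\bar\Delta)$. Together with \eqref{eq-gain1} and \eqref{eq-gain2}, this yields
\[
\ult{\bar\Delta}\le C\varepsilon\ult{\bar\Delta}+C\ult\alpha.
\]
The left side is finite. Fix $\varepsilon$ small enough for all the preceding steps and for $C\varepsilon\le\frac12$. Then $\ult{\bar\Delta}\le C\ult\alpha$. By \eqref{eq-rel}, $\Delta\le C(\|\hat z\|+\bar\Delta)$, so \eqref{eq-gain2} proves b) with $K_*=C/\varepsilon$.

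\subsubsection*{Step 5 -- The exponential estimate}
Apply b) with $\alpha=0$ to the family of all solutions of \eqref{eq-virt} with $\Delta(0)\le2r$. There is a common time $t_1$ at which $\Delta\le\delta_0$, with $\delta_0$ from Lemma~\ref{lem-loc}.

If $\Delta(0)\le\delta_0$, that lemma applies from time $0$. Otherwise it applies from time $t_1$, and on $[0,t_1]$ we have $\Delta\le C\le C\Delta(0)/\delta_0$. In both cases $\Delta(t)\le C\delta e^{-\gamma t}$. Since $\|\omega_i\|\le C\Delta$, the $h_i$ converge to a common limit with the required estimate. \hfill$\Box$

\subsection{Completion of the Proof of Theorem~\ref{th-main}}

Section~\ref{sec-design} proved 1)$\Rightarrow$2), and 2)$\Rightarrow$3) is clear.

Assume 3). At time $0$, start agent $2$ at $(g,0)$ and all others at $(I,0)$. The map $(t,g)\mapsto g_1(t)^{-1}g_2(t)$ is continuous and equals $g$ at $t=0$. By \eqref{eq-ugc}, it tends to $I$ uniformly on compact sets. Every map from a sphere to $G$ is thus homotopic to a map into a coordinate ball. All homotopy groups of $G$ vanish, and $G$ is contractible by Whitehead's theorem. Assumption~\ref{as-rank} was not used.

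Now let $l=0$, and let $H$ be the connected subgroup whose Lie algebra is generated by the $\xi_\mu$. By Lemma~\ref{lem-contr}, $G$ is simply connected and solvable, so $H$ is closed. Agent $1$ stays in $H$ and agent $2$ stays in $gH$. At multiples of the period of $x_*$, both converge to the same point. Hence $gH=H$ for all $g$, which is Assumption~\ref{as-rank}. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor-net}}

Sufficiency is Theorem~\ref{th-dir}. Conversely, let a controller achieve UGC on a network $a$ bounded by $\bar a$. Fix $c_0\ne I$, and put $d_0=\min_td(x_*(t),c_0x_*(t))>0$. Consider solutions in which each agent starts at $x_*(t_0)$ or $c_0x_*(t_0)$. By \eqref{eq-ugc}, they remain in a fixed compact set. There is also a $T$, independent of $t_0$, such that all agents are within $d_0/3$ of each other at time $t_0+T$.

Suppose that, for some $\tau$, the graph \eqref{eq-window} at $t=t_0$ has no root. It then has two disjoint nonempty node sets $S_1,S_2$, neither of which receives an edge from outside itself. Start $S_2$ at $c_0x_*(t_0)$ and all other agents at $x_*(t_0)$.

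Without links from outside, $S_1$ would follow $x_*$ and $S_2$ would follow $c_0x_*$. The outside links contribute terms with integral $O(\tau)$. By Gronwall's inequality, the two sets stay within $C\tau$ of these trajectories on $[t_0,t_0+T]$, where $C$ is independent of $\tau$ and $t_0$. This is impossible if $C\tau<d_0/3$. For such $\tau$, therefore, $a\in\mathcal N(N,T,\tau,\bar a)$. \hfill$\Box$

\section*{Proofs of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem-contr}}

A simply connected solvable group is diffeomorphic to $\R^n$. Conversely, a contractible group is simply connected. By the Levi decomposition, it is diffeomorphic to the product of its radical and a connected semisimple subgroup $S$, so $S$ is contractible.

A connected semisimple matrix group has finite center. If it is nontrivial, it is therefore homotopy equivalent to a compact subgroup of positive dimension \cite[Chs.~VI and VII]{Kna}. A closed manifold of positive dimension is not contractible, so $S$ is trivial. \hfill$\Box$

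\subsection{Proof of Lemma~\ref{lem-int}}

The transition matrices of the unforced system are row stochastic. This gives the first estimate and shows that they do not increase $\osc z$.

Let $L(t)$ be the Laplacian. Since $N\bar aI_N-L(t)$ has nonnegative entries, the transition matrix over $[t,t+T]$ is entrywise at least
\[
e^{-N\bar aT}\Big(I_N+\int_t^{t+T}(N\bar aI_N-L(t'))\,\mathrm dt'\Big).
\]
Its diagonal entries, and its $(i,j)$ entries for edges $j\to i$ of \eqref{eq-window}, are thus at least $\vartheta=e^{-N\bar aT}\min\{1,\tau\}$.

Among $N^2$ consecutive windows, some node $j$ is a root at least $N$ times. Let $S_k$ be the set of $i$ for which the $(i,j)$ entry of the transition matrix over the first $k$ windows is at least $\vartheta^k$. These sets increase from $S_0=\{j\}$, and they grow strictly at each window rooted at $j$ until they contain every node. The transition matrix over all $N^2$ windows therefore has a column bounded below by $\vartheta^{N^2}$. It multiplies $\osc z$ by at most $1-\vartheta^{N^2}$. Variation of constants completes the proof. \hfill$\Box$

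\subsection{Proof of Lemma~\ref{lem-sat}}

Take $\varepsilon_0\le\min\{1,1/T\}$, and put $U=\|z\|$. By symmetry of the networks,
\[
\frac12\frac{\mathrm dU^2}{\mathrm dt}\le-\varepsilon\sum_k\sum_{i<j}\frac{a^k_{ij}\,(z_j^k-z_i^k)^2}{\sqrt{1+\|z_j-z_i\|^2}}+\bar\rho U.
\]
In particular, $U$ grows at rate at most $\bar\rho$.

Suppose that $U_0=U(t)\ge\bar\rho/\varepsilon$. On $[t,t+T]$ we then have $U\le2U_0$ and $\|\dot z\|\le C\varepsilon U_0$. Since $\sum_iz_i=0$, some coordinate $k$ has $\osc z^k(t)\ge U_0/\sqrt{Nn'}$. The graph \eqref{eq-window} of $a^k$ is connected, so one of its edges has $|z_j^k-z_i^k|\ge U_0/(N\sqrt{Nn'})$ at time $t$. If $\varepsilon_0$ is small, half of this bound holds throughout the window. Integration gives
\[
U(t+T)^2\le U_0^2-c_1\varepsilon U_0\min\{1,U_0\}+4T\bar\rho U_0,
\]
with $c_1>0$ depending only on $\mathcal A$ and $n'$.

Choose $K\ge1$ with $c_1K\ge4T+2$. If $U_0\ge K\bar\rho/\varepsilon$, then also $\min\{1,U_0\}\ge K\bar\rho/\varepsilon$. Hence $U(t+T)^2\le U_0^2-2\bar\rho U_0$, and $U(t+T)\le U_0-\bar\rho$.

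The samples of $U$ at multiples of $T$ thus fall below $K\bar\rho/\varepsilon$ within $1+U(0)/\bar\rho$ steps. Later samples are at most $K\bar\rho/\varepsilon+T\bar\rho$. Between them, $U\le K\bar\rho/\varepsilon+2T\bar\rho\le3K\bar\rho/\varepsilon$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem-loc}}

Consider first the linear system on $\fg^N$ given by
\[
\dot\eta_i=\Lambda_i:=\sum_kY_k\sum_ja^k_{ij}\,\ell_k(\eta_j-\eta_i).
\]
By \eqref{eq-lin}, the $\ell_k$ are linear coordinates on $\fg$. The variables $z_i^k=\ell_k(\eta_i)$ satisfy the equation of Lemma~\ref{lem-int}, with network $\ell_k(Y_k)a^k$ and an input bounded by $C\sum_{k'>k}\osc z^{k'}$. Applying that lemma for $k=n,\dots,1$ shows that the differences $\eta_i-\eta_1$ decay exponentially, uniformly over the class.

For \eqref{eq-virt}, the local coordinates $\eta_i=\log(h_1^{-1}h_i)$ satisfy $\dot\eta_i=\Lambda_i-\Lambda_1+O(\|\eta\|^2)$, with a uniform remainder. The linear part is the equation for the differences above. Variation of constants and Gronwall's inequality give the result. \hfill$\Box$

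\subsection{Proof of Lemma~\ref{lem-flag}}

Let $\fn$ be the given ideal. It contains $[\fg,\fg]$. Choose $Y_1\in\mathcal D\setminus\fn$, so that $\mathcal D=\R Y_1\oplus(\mathcal D\cap\fn)$. The span of $\Ad_G(\mathcal D\cap\fn)$ is an ideal contained in $\fn$. The quotient of $\fg$ by this ideal is generated by one element, so it has dimension at most one. The ideal is therefore $\fn$, and $\fh_1=\fn$ is spanned by elements of $\mathcal C$.

Suppose that a nonzero subalgebra $\fh_k\subseteq\fn$ is spanned by elements of $\mathcal C$, and let $H_k$ be its connected subgroup. Choose $Z_1,\dots,Z_{n'}\in\mathcal C\cap\fh_k$ that form a basis modulo $[\fh_k,\fh_k]$. They generate $\fh_k$, because it is nilpotent.

Let $\fh_{k+1}$ be the span of the vectors $\Ad_hZ_j$ with $h\in H_k$ and $j\ge2$. This is an ideal of $\fh_k$ spanned by elements of $\mathcal C$. It does not contain $Z_1$, since $\Ad_hZ_j-Z_j\in[\fh_k,\fh_k]$. The quotient is generated by $Z_1$, so $\fh_k=\R Z_1\oplus\fh_{k+1}$. Put $Y_{k+1}=Z_1$ and continue. The resulting basis is triangular with $\nu=1$. \hfill$\Box$

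\subsection{Proof of Lemma~\ref{lem-diff}}

As in \cite{AC}, we first enlarge the set of fields by conjugation. Let $\mathcal W$ consist of the fields $\Phi_*(\alpha f_\mu)$, where $\Phi\in\Gamma(O)$ and $\alpha(s)$ is smooth with compact support in $O$. These fields are invariant and have compact support in $O$. Let $E(x)$ be the span of their values at $x$.

The family of spaces $E(x)$ is invariant under $\Gamma(O)$, which contains the flows of $\alpha f_\mu$. If a smooth field $Z$ takes values in $E$, so do its images under these flows. Differentiating in time shows that $[\alpha f_\mu,Z]$ does too. Taking $\alpha=1$ near a given shape, Assumption~\ref{as-rank} gives $E(x)=T_xM$ on $G\times O$.

Let $S$ be the support of $W$. Choose $W_1,\dots,W_L\in\mathcal W$ that span at $(I,s)$ for all $s$ in a compact neighborhood of $S$. We seek $\lambda=\lambda(\varepsilon,s)\in\R^L$ with
\begin{equation}\label{eq-fact}
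e^{\lambda_LW_L}\circ\dots\circ e^{\lambda_1W_1}(I,s)=e^{\varepsilon W}(I,s).
\end{equation}
The derivative $A(s)$ of the left side at $\lambda=0$ is onto. Substitute $\lambda=A(s)^{\top}\lambda'$. Since $AA^{\top}$ is invertible, the implicit function theorem gives a unique small solution $\lambda'$ for small $|\varepsilon|$, smooth in $(\varepsilon,s)$. By uniqueness it vanishes when $\varepsilon=0$ or $s\notin S$. Extend it by zero to $\R^l$. By invariance, \eqref{eq-fact} holds with any $(g,s)$ in place of $(I,s)$.

It remains to turn these open-loop times into a feedback. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Let $\Theta_0$ be the identity map. For $j=1,\dots,L$ and $t\in[0,1]$, put
\[
\Theta_{j-1+t}(g,s)=e^{\chi(t)\lambda_j(\varepsilon,s)W_j}\big(\Theta_{j-1}(g,s)\big),
\]
where $\lambda_j(\varepsilon,s)$ is a number fixed by the initial shape. These maps commute with $G$, and $\Theta_L=e^{\varepsilon W}$.

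Their shape components $\psi_t$ equal the identity off $S$ and tend to the identity in $C^1$ as $\varepsilon\to0$, uniformly in $t$. For small $\varepsilon$ they are diffeomorphisms, so the current shape determines the initial shape. On the $j$th interval, $\Theta$ therefore follows the field $\alpha_j(t,s)W_j$, where
\[
\alpha_j(t,s)=\dot\chi(t)\,\lambda_j\big(\varepsilon,\psi_{j-1+t}^{-1}(s)\big).
\]
If $W_j=\Phi_*(\alpha f_\mu)$, this field equals $\Phi_*\big((\alpha_j\circ\Phi)\alpha f_\mu\big)$. The coefficient $(\alpha_j\circ\Phi)\alpha$ depends only on $(t,s)$ and has compact support in $(0,1)\times O$. The time-one map of the field is thus a conjugate by $\Phi$ of an element of $\Gamma(O)$. Hence $e^{\varepsilon W}\in\Gamma(O)$. Taking $1/\varepsilon$ to be a large integer gives $e^W\in\Gamma(O)$. \hfill$\Box$

\end{document}
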